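\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Rk}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\title{Reversibility and the Best Gaussian Approximation Rate\\ for Averaged Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polyak--Ruppert average of nonlinear stochastic approximation approaches its Gaussian limit at rate $n^{-1/4}$. We determine how much can be gained by changing the step sizes and the averaging weights while keeping this limit. The answer depends on whether the Jacobian $J$ and the noise covariance $\Gamma$ satisfy the reversibility condition $J\Gamma=\Gamma J^\top$. Suppose it fails and $J$ has real spectrum, as in stochastic gradient descent. Then no weights, even signed ones, improve the worst-case rate $n^{-1/4}$ under polynomial step sizes, and the best rate over all step sizes is $n^{-1/3}$. If the condition holds, the best rate is $n^{-1/2}$. An explicit scheme attains it in Wasserstein-$p$ distance, under Markovian noise, with variance arbitrarily close to optimal.
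\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Stochastic approximation (SA) estimates a zero $x^*$ of a mean field $\bar F(x)=\E_\pi F(x,\xi)$ by the recursion
\begin{equation}\label{eq:sa}
x_k=x_{k-1}-\gamma_kF(x_{k-1},\xi_k),\qquad 1\le k\le n.
\end{equation}
Consider a weighted average of the iterates and its normalized error,
\begin{equation}\label{eq:output}
\hat x_n=\sum_{k=0}^nw_kx_k,\qquad \sum_{k=0}^n w_k=1,\qquad y_n=\sqrt N\,(\hat x_n-x^*).
\end{equation}
Let $J=\nabla\bar F(x^*)$ and let $\Gamma$ be the long-run covariance of the noise at $x^*$. The usual reference law for $y_n$ is $\mathcal N(0,\bar\Sigma)$, where $\bar\Sigma=J^{-1}\Gamma J^{-\top}$ is the sandwich covariance \cite{PJ}. The number $N$ is the effective sample size.

Kong and Srikant \cite{KS} take $\gamma_k=\gamma_1k^{-a}$, uniform weights on the second half of the run, and $N\approx n/2$. For this Polyak--Ruppert (PR) average, their best Wasserstein bound has order
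\begin{equation}\label{eq:known}
\frac1{n\gamma_n}+\sqrt n\,\gamma_n,
\end{equation}
which is $n^{-1/4}$ at $a=3/4$. Their last iterate has rate $n^{-1/2}$, but its limit is a different Gaussian. We ask how fast $y_n$ can approach $\mathcal N(0,\bar\Sigma)$ when the weights are free and, as in \cite{KS}, $N$ may be a fixed fraction of $n$.

\subsection{Lower Bounds for All Weights}
The first term in \eqref{eq:known} is a covariance error and the second is a bias. Both are sharp for the uniform average \cite{BNS,ZX}. This leaves open whether other weights can cancel them. The relevant object turns out to be
\[
A=\Gamma^{-1/2}J\Gamma^{1/2}.
\]
We call $(J,\Gamma)$ \emph{reversible} if $A$ is symmetric, that is, if $J\Gamma=\Gamma J^\top$. This is the classical condition for reversibility of the associated Ornstein--Uhlenbeck process \cite{GL}. When $J$ has real spectrum, $A$ is either symmetric or not normal.

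\textbf{Contributions:}
For every pair with $A$ not normal, we prove a minimax lower bound $n^{-1/4}$ for polynomial step sizes and arbitrary real weights. For arbitrary real step sizes we prove a lower bound $n^{-1/3}$, and we give a scheme that attains it. The lower bounds apply even to schemes designed with knowledge of $n$, $J$ and $\Gamma$. They hold in Wasserstein, convex and half-space distances.

\subsection{Reversible Problems}
For reversible pairs the covariance error can be removed. For every $\theta<1$ we construct a step-decay schedule and a signed tail average with $N=\theta n$ and rate $n^{-1/2}$, and we show that this rate is optimal. The construction needs only $n$ and a lower bound on the strong monotonicity constant. We also show that $\theta<1$ is necessary whenever $J$ is not a multiple of the identity.

A simpler rule is almost as accurate and needs no horizon. Take $\gamma_k=\gamma_1/k$, put $\bar x_j=j^{-1}\sum_{k=1}^jx_k$, and return
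\begin{equation}\label{eq:twice}
\hat x_n=2\bar x_n-\frac1n\sum_{j=1}^n\bar x_j .
\end{equation}
For every sufficiently large $\gamma_1$, its effective sample size on a reversible problem is exactly $n/2$. It therefore has the same normalization and the same limit as the average in \cite{KS}. Its rate is $n^{-1/2}\log^2n$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
&Polynomial step sizes&Arbitrary step sizes\\
\midrule
$A$ not normal&$n^{-1/4}$&$n^{-1/3}$\\
$A$ symmetric&$n^{-1/2}$, up to $\log^2n$&$n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Best worst-case rate over all weights, with $N\ge n/2$. The upper bound $n^{-1/4}$ is from \cite{KS,ZX}. The other three upper bounds and all the lower bounds are proved here.}
\label{tab:rates}
\end{table}

\subsection{Related Work}
The closest lower bounds concern the uniform average with $\gamma_k\asymp k^{-a}$. Sheshukova et al.\ \cite{Sh} show that the covariance term in \eqref{eq:known} is necessary. Zhang and Xie \cite{ZX} prove upper and lower bounds of order \eqref{eq:known} in Wasserstein distance. Belomestny, Naumov and Samsonov \cite{BNS} obtain both terms in Kolmogorov distance on a single scalar example. Every scalar problem is reversible, so our upper bounds show that the obstruction in such an example comes from the averaging rule. Butyrin et al.\ \cite{BMNS} obtain sharp bounds for linear SA with the finite-sample covariance, which is a different target.

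Limit theorems for weighted averages appear in \cite{WZW}, and the covariance of an averaged Ornstein--Uhlenbeck path is computed in \cite{Ne}. An example in \cite{ROOT} shows that PR averaging can fail when the Hessian is not Lipschitz. Our hard instances have uniformly Lipschitz Jacobians. Step decay \cite{Ge} and signed combinations that reduce bias \cite{DDB} are established tools, and \eqref{eq:twice} is Tukey's twicing \cite{Tu} applied to the running mean. To our knowledge, their use to make the covariance exact is new.

Our remainder estimates adapt the Poisson equation argument of \cite{KS}. The martingale central limit theorem is from \cite{ZX}. The test function in our lower bounds is also used in \cite{BNS}.

\textbf{Organization:}
Section~\ref{sec:form} gives the setting, Section~\ref{sec:main} the results, and Section~\ref{sec:app} their consequences. Appendices~\ref{app:lower} and~\ref{app:upper} prove the lower and upper bounds.

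\section{Formulation}\label{sec:form}
A \emph{scheme} is a deterministic choice of real step sizes $\gamma_1,\dots,\gamma_n$, real weights $w_0,\dots,w_n$ with sum one, and a number $N>0$. All of these may depend on $n$. The initial point $x_0$ is deterministic.

\paragraph{Notation.}
We write $e_k=x_k-x^*$. Unmarked norms are Euclidean or operator norms, and $\norm x_Q^2=x^\top Qx$. The vector $z$ is standard Gaussian in $\mathbb R^d$. We abbreviate by $\W_p(y_n)$ the Wasserstein-$p$ distance from the law of $y_n$ to $\mathcal N(0,\bar\Sigma)$. Constants $c,C>0$ may change from line to line and never depend on $n$.

\subsection{Stability and Noise Model}
The upper bounds use the following assumptions, with $p\ge2$ fixed.
\begin{assumption}\label{ass:field}
The maps $F(\cdot,\xi)$ and $\nabla\bar F$ are $L$-Lipschitz, and $\bar F(x^*)=0$. For some $Q\succ0$ and $\mu>0$, we have $(x-x^*)^\top Q\bar F(x)\ge\mu\norm{x-x^*}_Q^2$ for all $x$.
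\end{assumption}
\begin{assumption}\label{ass:noise}
The sequence $(\xi_k)_{k\ge0}$ is a stationary, uniformly ergodic Markov chain on a standard Borel space, with kernel $P$ and law $\pi$. The function $F(x^*,\cdot)$ lies in $L_{3p}(\pi)$, and $\Gamma=\lim_n n^{-1}\operatorname{Cov}\bigl(\sum_{k=1}^nF(x^*,\xi_k)\bigr)$ is positive definite.
\end{assumption}

\subsection{Problem Class and Risk}
Fix $\Gamma\succ0$ and a matrix $J$ whose eigenvalues have positive real parts. Let $Q$ solve $J^\top Q+QJ=I$. The class $\mathcal P(J,\Gamma)$ consists of the problems $F(x,\xi)=\bar F(x)-\xi$, with independent $\xi_k\sim\mathcal N(0,\Gamma)$ and $\norm{e_0}\le1$, such that $\nabla\bar F$ is $1$-Lipschitz and
\[
\bar F(x^*)=0,\qquad\nabla\bar F(x^*)=J,\qquad\sup_x\norm{\nabla\bar F(x)-J}\le\frac1{4\norm Q}.
\]
Its members satisfy both assumptions with common constants and $\mu=1/(4\norm Q)$.

Let $\Psi$ be the standard normal distribution function. The \emph{risk} of a scheme is
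\begin{equation}\label{eq:risk}
\Rk=\sup_{\mathcal P(J,\Gamma)}\ \sup_{\norm v=1,\ t\in\mathbb R}\bigl|\E\Psi(v^\top y_n+t)-\E\Psi(v^\top\bar\Sigma^{1/2}z+t)\bigr|.
\end{equation}
The function $\Psi$ is $1$-Lipschitz and is a mixture of indicators of half-lines. A lower bound on $\Rk$ therefore bounds the worst-case error in every $\W_p$, $p\ge1$, and in the half-space and convex distances.

\section{Main Results}\label{sec:main}
\subsection{Error Decomposition}
Associate with a scheme the polynomials
\[
h_k(t)=\sum_{j=k}^nw_j\prod_{i=k+1}^j(1-\gamma_it)\quad(0\le k\le n),\qquad g_k(t)=\gamma_k\,t\,h_k(t)\quad(1\le k\le n).
\]
Separating the first term of $h_{k-1}$, and then summing over $k$, gives
\begin{equation}\label{eq:rec}
h_n=w_n,\qquad g_k=w_{k-1}+h_k-h_{k-1},\qquad\sum_{k=1}^ng_k=1-h_0.
\end{equation}
Unrolling \eqref{eq:sa} gives
\begin{equation}\label{eq:rep}
\hat x_n-x^*=h_0(J)e_0+J^{-1}\sum_{k=1}^ng_k(J)\bigl(Je_{k-1}-F(x_{k-1},\xi_k)\bigr).
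\end{equation}
Thus $g_k(J)$ is the effective weight of observation $k$. We measure the covariance error by
\begin{equation}\label{eq:eps}
\varepsilon=\Bigl\lVert N\sum_{k=1}^ng_k(A)g_k(A)^\top-I\Bigr\rVert .
\end{equation}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Fix $J$, $\Gamma$ and $\theta,a\in(0,1]$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and every scheme with $N\ge\theta n$.
\begin{enumerate}
\item[(a)] $\Rk\ge cn^{-1/2}$.
\end{enumerate}
Suppose in addition that
\begin{equation}\label{eq:H}
A\text{ is not normal,}\qquad\text{or}\qquad N=n\text{ and }J\text{ is not a multiple of }I.
\end{equation}
\begin{enumerate}
\item[(b)] $\Rk\ge cn^{-1/3}$.
\item[(c)] If $\gamma_k=\gamma(k+k_0)^{-a}$ for some $\gamma>0$ and $k_0\in[0,n]$, then $\Rk\ge cn^{-1/4}$.
\end{enumerate}
If $J$ is symmetric, these bounds remain true when the class is restricted to gradients of strongly convex functions.
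\end{theorem}

The proof has two steps. Under \eqref{eq:H}, a small covariance error forces the scheme to put its weight on iterates that fluctuate widely. We then alter the mean field on a scale $\delta$ below these fluctuations. The iterates behave as if the root had moved by order $\delta^2$. Weights that sum to one cannot cancel this shift, whatever their signs.

\subsection{Matching Upper Bounds}
In this subsection $C$ depends only on $p$, $d$, $\norm{e_0}$, $\norm{\Gamma^{-1}}$, the constants in the assumptions, and the fixed parameters of the scheme. The same is true of the threshold on $n$. In particular, the bounds are uniform over $\mathcal P(J,\Gamma)$.

Fix $\theta\in(0,1)$, $M\ge3/\mu$, and an integer $m\ge2$ with $\theta(m+1)(m+3)\le(m-1)^2$. With $S=1+q+\dots+q^{m-1}$, define integers $r_j$ by
\begin{equation}\label{eq:gf}
\mathcal C(q)=\sum_{j\ge0}r_jq^j=\frac3{1-q}+\frac6{(1-q)^2(1-qS)}+\frac{(6+2q^m)S}{(1-q)^2(1-qS)^2}.
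\end{equation}
Put $\ell=3\lfloor\theta n(m+3)/(3(m-1)^2)\rfloor$ and $\gamma=M/\ell$. Read from the end of the run backwards, the schedule consists of:
\begin{itemize}
\item block I, with $m\ell$ updates of step size $\gamma$;
\item block II, with $\ell/3$ updates of step size $3\gamma$;
\item stages $j=0,1,\dots,j_*$, where stage $j$ has $n_j=\lceil\ell/(2r_j)\rceil$ updates of step size $M/(2n_j)$, and $j_*$ is the first index with $n_j=1$.
\end{itemize}
For large $n$ this takes at most $n$ observations, and any others are left unused. Let $\bar x_{\rm I}$ and $\bar x_{\rm II}$ be the averages of $x_{k-1}$ over the updates $k$ in the two blocks. The output is
\begin{equation}\label{eq:blocks}
\hat x_n=\frac{m\bar x_{\rm I}-\bar x_{\rm II}}{m-1}.
\end{equation}

\begin{theorem}\label{thm:rev}
Suppose Assumptions~\ref{ass:field} and~\ref{ass:noise} hold and $J\Gamma=\Gamma J^\top$. For all sufficiently large $n$:
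\begin{enumerate}
\item[(a)] The scheme \eqref{eq:blocks} with $N=\theta n$ satisfies $\W_p(y_n)\le Cn^{-1/2}$.
\item[(b)] If $\gamma_k=\gamma_1/k$ and $\mu\gamma_1\ge2$, the output \eqref{eq:twice} with $N=n/2$ satisfies $\W_p(y_n)\le Cn^{-1/2}\log^2n$.
\end{enumerate}
\end{theorem}

Both schemes average at step sizes of order $1/n$, which keeps the bias small. At such step sizes the variance of an ordinary average has a nontrivial dependence on each eigenvalue of $J$ beyond the sandwich formula. The series \eqref{eq:gf} is chosen to cancel this dependence for all eigenvalues at once.

For general pairs, fix $\theta\in(0,1)$. Choose $\nu>0$ and a Lipschitz function $\phi\ge0$ on $\mathbb R$, supported in $[2\nu,1]$, with $\int\phi=1$ and $\int\phi^2=1/\theta$. A suitable trapezoid will do.

\begin{theorem}\label{thm:general}
Suppose Assumptions~\ref{ass:field} and~\ref{ass:noise} hold. Take $\gamma_k=\min\{k,\nu n\}^{-5/6}$, $w_k\propto\phi(k/n)$ and $N=\theta n$. Then $\W_p(y_n)\le Cn^{-1/3}$ for all sufficiently large $n$.
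\end{theorem}

\section{Applications}\label{sec:app}
\subsection{Strongly Convex Minimization}
For stochastic gradient descent, $J$ is the Hessian at the minimizer. Its spectrum is real, and reversibility means that $J$ and $\Gamma$ commute. The three theorems give a complete classification.

\begin{corollary}
Let $J,\Gamma\succ0$ be symmetric, $\theta\in(0,1)$ and $p\ge1$. Take the infimum over schemes with $N\ge\theta n$ and the supremum over gradient fields in $\mathcal P(J,\Gamma)$. Then
\[
\inf\sup\W_p(y_n)\asymp\begin{cases}n^{-1/2},&J\Gamma=\Gamma J,\\ n^{-1/3},&J\Gamma\ne\Gamma J.\end{cases}
\]
\end{corollary}

For example, with $J=\operatorname{diag}(1,2)$, any nonzero correlation between the two noise coordinates changes the exponent. Theorem~\ref{thm:rev} covers every scalar problem that satisfies the assumptions, including Markovian ones. Under the same assumptions it covers well-specified maximum likelihood with independent data, where $\Gamma=J$, and homoscedastic least squares, where $\Gamma$ is a multiple of $J$.

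\subsection{Confidence Inequalities and Moments}
Let $\mathcal G(\delta)$ be the $(1-\delta)$-quantile of $\norm{\bar\Sigma^{1/2}z}$.
\begin{corollary}
In the setting of Theorem~\ref{thm:rev}(a), put $\delta_n=(Cn^{-1/2})^{p/(p+1)}$. For $\delta\in(\delta_n,1)$,
\[
\mathbb P\bigl(\norm{y_n}>\mathcal G(\delta-\delta_n)+\delta_n\bigr)\le\delta,\qquad
\bigl|\norm{y_n}_{L_p}-\norm{\bar\Sigma^{1/2}z}_{L_p}\bigr|\le Cn^{-1/2}.
\]
\end{corollary}
This follows from the inequalities of Markov and Minkowski under an optimal coupling, as in \cite[Sections~3.4 and~3.5]{KS}. For a given $p$, both exponents are twice those obtained there for the PR average.

\section{Conclusion}
For non-normal $A$, the rate $n^{-1/4}$ of \cite{KS} is the best that any weights achieve under polynomial step sizes. Other step sizes give $n^{-1/3}$ and no better. For reversible problems the same Gaussian limit can be approached at rate $n^{-1/2}$.

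The lower bounds are minimax statements: the nonlinear hard instance depends on $n$. They concern deterministic scalar schemes and the target $\mathcal N(0,\bar\Sigma)$, and do not cover data-dependent corrections or the bootstrap. We have not settled the logarithmic factor in Table~\ref{tab:rates}, or the case $N<n$ with $A$ normal but not symmetric.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Constants in this appendix depend only on $J,\Gamma,\theta,a$. We assume $N\ge\theta n$ throughout. A \emph{linear instance} has $\bar F(x)=J(x-x^*)$ and $\norm{e_0}=1$.

\subsection{Linear Instances}
\begin{lemma}\label{lem:linear}
There is $\eta_0>0$ such that $\Rk\le\eta\le\eta_0$ implies
\begin{equation}\label{eq:lin}
\sqrt N\norm{h_0(A)}+\varepsilon\le C\eta.
\end{equation}
In that case $N\le8n$, and every eigenvalue $\lambda$ of $J$ satisfies
\begin{equation}\label{eq:scalar}
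|h_0(\lambda)|\le C\eta,\qquad N\sum_k|g_k(\lambda)|^2\le2,\qquad\sum_k|g_k(\lambda)|\le\sqrt{2/\theta}.
\end{equation}
\end{lemma}
\begin{proof}
On a linear instance, $v^\top y_n$ has a law $\mathcal N(b,s^2)$, and $\E\Psi(v^\top y_n+t)=\Psi((b+t)/\sqrt{1+s^2})$. At $t=0$ and $t=1$ the reference values in \eqref{eq:risk} lie in $[1/2,\Psi(1)]$. Since $\Psi^{-1}$ is Lipschitz near this interval,
\[
|b|(1+s^2)^{-1/2}+\bigl|(1+s^2)^{-1/2}-(1+v^\top\bar\Sigma v)^{-1/2}\bigr|\le C\eta.
\]
For small $\eta_0$ we get $|b|+|s^2-v^\top\bar\Sigma v|\le C\eta$. By \eqref{eq:rep}, $y_n$ has mean $\sqrt Nh_0(J)e_0$ and covariance $NJ^{-1}\sum_kg_k(J)\Gamma g_k(J)^\top J^{-\top}$. Taking suprema over $v$ and $e_0$ proves \eqref{eq:lin}.

Testing \eqref{eq:lin} on a unit left eigenvector of $A$ gives the first two bounds in \eqref{eq:scalar}. The remaining claims follow from
$1/2\le|1-h_0(\lambda)|\le\sum_k|g_k(\lambda)|\le\sqrt{2n/N}$.
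\end{proof}

The next lemma is the only place where \eqref{eq:H} is used.

\begin{lemma}\label{lem:z}
Suppose \eqref{eq:H} holds and $\Rk\le\eta\le\eta_0$. There are an eigenvalue $\lambda$ of $J$ and complex numbers $z_0,\dots,z_n$ such that, with $\Delta_k=z_{k-1}-z_k$,
\begin{gather}
z_n=0,\qquad N|z_0|^2\le C\eta^2,\qquad|g_k(\lambda)-\gamma_kz_k|\le C|\Delta_k|,\label{eq:z1}\\
\Bigl|N\sum_k\gamma_k^2|z_k|^2-1\Bigr|+N\Bigl|\sum_k\gamma_k\bar z_k\Delta_k\Bigr|+N\sum_k|\Delta_k|^2\le C\eta.\label{eq:z2}
\end{gather}
\end{lemma}
\begin{proof}
We first reduce to dimension two. If $A$ is not diagonalizable, take a left Jordan chain of length two. Otherwise take two left eigenvectors with distinct eigenvalues. When $A$ is diagonalizable and not normal, these can be chosen non-orthogonal, and we do so. Let the rows of $U\in\mathbb C^{2\times d}$ be an orthonormal basis of their span. Then $UA=BU$ for a $2\times2$ matrix $B$. This matrix is not scalar, and it is not normal if $A$ is not normal. By \eqref{eq:lin},
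\begin{equation}\label{eq:two}
\sqrt N\norm{h_0(B)}+\Bigl\lVert N\sum_kg_k(B)g_k(B)^*-I\Bigr\rVert\le C\eta.
\end{equation}
Every polynomial in $B$ is a unique combination of $I$ and $B$. Define $z_k$ so that the coefficient of $B$ in $h_k(B)$ is $-z_k/\det B$, and write $g_k(B)=\alpha_kI+\beta_kB$. The Cayley--Hamilton theorem applied to $g_k(B)=\gamma_kBh_k(B)$, and the recursion \eqref{eq:rec}, give respectively
\[
\alpha_k=\gamma_kz_k,\qquad\beta_k=\Delta_k/\det B.
\]
Any eigenvalue $\lambda$ of $B$ satisfies $g_k(\lambda)=\alpha_k+\beta_k\lambda$. Together with $h_n=w_n$ and \eqref{eq:two}, this proves \eqref{eq:z1}.

Suppose $B$ is not normal. Choose the orthonormal basis so that $B=\left(\begin{smallmatrix}\lambda&b\\0&\lambda'\end{smallmatrix}\right)$ with $b\ne0$. The complex span of $I,B,B^*,BB^*$ contains $(B-\lambda'I)(B-\lambda'I)^*$, a nonzero multiple of the matrix unit $E_{11}$. It therefore contains $E_{22}$, $E_{12}$ and $E_{21}$ as well. So these four matrices form a basis of $\mathbb C^{2\times2}$. Reading off the coefficients of $I$, $B$ and $BB^*$ in \eqref{eq:two} gives \eqref{eq:z2}.

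Suppose instead that $N=n$. By \eqref{eq:rec} and \eqref{eq:two},
\[
n\sum_k\bigl(g_k(B)-I/n\bigr)\bigl(g_k(B)-I/n\bigr)^*=n\sum_kg_k(B)g_k(B)^*-I+h_0(B)+h_0(B)^*=O(\eta).
\]
Taking traces gives $n\sum_k(|\alpha_k-1/n|^2+|\beta_k|^2)\le C\eta$. Also $\sum_k\alpha_k=1+O(\eta)$ and $\sum_k\beta_k=O(\eta)$ by \eqref{eq:rec}. Expanding around $1/n$ and using Cauchy--Schwarz, we get $n\sum_k|\alpha_k|^2=1+O(\eta)$ and $n\sum_k\bar\alpha_k\beta_k=O(\eta)$. This again gives \eqref{eq:z2}.
\end{proof}

\subsection{Fluctuations of the Iterates}
Fix one linear instance and put $s_k^2=\E\norm{e_k}^2$. For $\sigma>0$, let
\[
\mathcal I_\sigma=\{1\le k\le n:s_{k-1}\le\sigma\}.
\]
\begin{lemma}\label{lem:floor}
There is $C_1$ such that the following holds whenever $2\sigma^2\le1$. The set $\mathcal I_\sigma$ is empty if $C_1n\sigma^2<1$, or if $\min_k\gamma_k\ge C_1\sigma^2$. In all cases,
\begin{equation}\label{eq:floor}
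\sum_{k\in\mathcal I_\sigma}\min\{\sigma^2,\gamma_k^2\}\le Cn\sigma^4.
\end{equation}
\end{lemma}
\begin{proof}
Put $t_k=\min\{s_k^2,2\sigma^2\}$, so that $t_0=2\sigma^2$. We have $s_k^2\ge(1-2\norm J|\gamma_k|)_+s_{k-1}^2+\gamma_k^2\operatorname{tr}\Gamma$. For large $C_1$ this implies
\[
s_k^2\ge t_{k-1}-4\norm J\sigma^2|\gamma_k|+\gamma_k^2\operatorname{tr}\Gamma\ge t_{k-1}+\tfrac12\gamma_k^2\operatorname{tr}\Gamma-C_1\sigma^4.
\]
If all $\gamma_k\ge C_1\sigma^2$, the first inequality keeps $t_k=2\sigma^2$ for all $k$. The second gives $t_k-t_{k-1}\ge-C_1\sigma^4$, so $t_k>\sigma^2$ throughout when $C_1n\sigma^2<1$. For $k\in\mathcal I_\sigma$ it gives the stronger bound
\[
t_k-t_{k-1}\ge\min\{\sigma^2,\tfrac12\gamma_k^2\operatorname{tr}\Gamma\}-C_1\sigma^4.
\]
Summing over all $k$ and using $t_n\le t_0$ proves \eqref{eq:floor}.
\end{proof}

\subsection{The Nonlinear Instance}
\begin{lemma}\label{lem:bump}
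There are $\eta_1\in(0,\eta_0]$ and $c_1>0$ with the following property. If $\Rk\le\eta_1$, $\sqrt n\sigma^2\le1$, and $\sum_{k\in\mathcal I_\sigma}|g_k(\lambda)|\le\eta_1$ for some eigenvalue $\lambda$ of $J$, then $\Rk\ge c_1\sqrt n\sigma^2$.
\end{lemma}
\begin{proof}
\emph{Construction.} Choose a row vector $\zeta$ with $\zeta J=\lambda\zeta$, scaled so that $v^\top=(\re\zeta)J$ has unit length. Choose a real vector $u$ with $\re(\zeta u)=1$. Let $\psi$ be smooth, supported in the unit ball, and equal to $u^\top x$ near the origin. Set
\[
\delta=\eta_1\sigma,\qquad\rho(e)=b\delta^2\bigl(\nabla\psi(e/\delta)-u\bigr),\qquad\bar F(x^*+e)=Je+\rho(e),
\]
where $b>0$ is a constant for which $b\nabla^2\psi$ is $1$-Lipschitz. The function $\rho$ vanishes near zero and equals $-b\delta^2u$ outside the ball of radius $\delta$. Its Jacobian is $1$-Lipschitz and has norm at most $C\delta\le C\eta_1$. So the instance belongs to $\mathcal P(J,\Gamma)$ for small $\eta_1$. If $J$ is symmetric, $\bar F$ is the gradient of a strongly convex function. Run this instance with the same $e_0$ and the same noise as the fixed linear instance, whose normalized error we call $y_n^{\rm lin}$.

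\emph{Visits to the small ball.} Every Gaussian vector $X$ in $\mathbb R^d$ satisfies
\begin{equation}\label{eq:ball}
\mathbb P(\norm X\le\delta)\le C\delta/\norm X_{L_2}.
\end{equation}
To see this, take the coordinate with the largest second moment, with mean $b'$ and standard deviation $s$. Its density is at most $1/s$. If $|b'|\ge2\delta$, its density on $[-\delta,\delta]$ is also at most $s^{-1}e^{-b'^2/(8s^2)}\le C/|b'|$. If $|b'|<2\delta$, the probability is trivially at most $2\delta/|b'|$. The case $s=0$ is immediate. Thus the probability is at most $C\delta/\max\{|b'|,s\}$, which proves \eqref{eq:ball}.

The nonlinear recursion is the linear recursion driven by $\xi_k'=\xi_k-\rho(e_{k-1})$. Given its past, $\xi'_k$ has law $\mathcal N(-\rho(e_{k-1}),\Gamma)$. By the chain rule, the relative entropy of $(\xi_k')_{k=1}^n$ with respect to $(\xi_k)_{k=1}^n$ is at most $Cn\delta^4\le C\eta_1^4$. Pinsker's inequality and \eqref{eq:ball} show that the nonlinear iterates satisfy
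\begin{equation}\label{eq:visit}
\mathbb P(\norm{e_{k-1}}\le\delta)\le C\eta_1,\qquad k\notin\mathcal I_\sigma.
\end{equation}
This step uses no condition on the step sizes.

\emph{Shift of the output.} By \eqref{eq:rec} and \eqref{eq:rep}, we have $v^\top y_n=v^\top y_n^{\rm lin}+\tau(1-Z)$, where
\[
\tau=b\sqrt N\delta^2,\qquad Z=\re\Bigl[h_0(\lambda)\zeta u+\sum_kg_k(\lambda)\,\zeta\nabla\psi(e_{k-1}/\delta)\Bigr].
\]
Lemma~\ref{lem:linear} gives $\tau\le C\eta_1^2$ and $|Z|\le C$. With \eqref{eq:visit} and the hypothesis on $\mathcal I_\sigma$, it gives $\E|Z|\le C\eta_1$. The Gaussian variable $v^\top y_n^{\rm lin}$ has bounded mean and variance, so $\E\Psi'(v^\top y_n^{\rm lin})\ge c$. By Taylor's theorem,
\[
2\Rk\ge\E\Psi(v^\top y_n)-\E\Psi(v^\top y_n^{\rm lin})\ge\tau(c-C\eta_1)-C\tau^2.
\]
Fix $\eta_1$ so small that the right side is at least $c\tau/2$. The claim follows from $\tau\ge b\eta_1^2\sqrt{\theta n}\,\sigma^2$.
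\end{proof}

\subsection{Completion of the Proof}
We take $n$ large, so that each $\sigma$ below satisfies $2\sigma^2\le1$ and $\sqrt n\sigma^2\le1$, and each $\eta$ satisfies $\eta\le\eta_1$.

\paragraph{Part (a).}
We may assume $\Rk\le\eta_1$. For $\sigma^2=1/(2C_1n)$, the set $\mathcal I_\sigma$ is empty by Lemma~\ref{lem:floor}. Apply Lemma~\ref{lem:bump}.

\paragraph{Part (b).}
We may assume $\Rk\le\eta=n^{-1/3}$. Lemma~\ref{lem:z} and Cauchy--Schwarz give
\[
\max_k|z_k|\le\sum_k|\Delta_k|\le Cn^{-1/6}.
\]
Put $\sigma^2=c_2n^{-5/6}$, with $c_2$ to be chosen. By \eqref{eq:floor}, at most $Cn\sigma^2$ indices in $\mathcal I_\sigma$ have $|\gamma_k|>\sigma$. By \eqref{eq:scalar} and Cauchy--Schwarz, they contribute at most $C\sigma$ to $\sum_k|g_k(\lambda)|$. Over the other indices in $\mathcal I_\sigma$ we have $\sum\gamma_k^2\le Cn\sigma^4$, and hence $\sum|\gamma_k|\le Cn\sigma^2$. Using \eqref{eq:z1},
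\[
\sum_{k\in\mathcal I_\sigma}|g_k(\lambda)|\le C\sigma+Cn^{-1/6}(n\sigma^2+1)=Cc_2+o(1).
\]
This is at most $\eta_1$ for small $c_2$ and large $n$. Lemma~\ref{lem:bump} gives $\Rk\ge c_1c_2n^{-1/3}$.

\paragraph{Part (c).}
We may assume $\Rk\le\eta=n^{-1/4}$. We claim that $\gamma_n\ge cn^{-3/4}$. If $\gamma_1\ge n^{1/4}$, this follows from $\gamma_n\ge\gamma_1/n$. Otherwise, multiply the inequality $|z_k|^2-|z_{k-1}|^2\le-2\re(\bar z_k\Delta_k)$ by $N\gamma_k$ and sum by parts. Lemma~\ref{lem:z} gives
\[
N\sum_{k=1}^{n-1}(\gamma_k-\gamma_{k+1})|z_k|^2\le C\eta+N\gamma_1|z_0|^2\le C\eta.
\]
Since $(k+k_0)\gamma_k$ is nondecreasing in $k$,
\[
\gamma_k-\gamma_{k+1}\ge\frac{a\gamma_k}{2(k+k_0)}\ge\frac{a\gamma_k^2}{4n\gamma_n}.
\]
By \eqref{eq:z2} and $z_n=0$, we obtain $a/(8n\gamma_n)\le C\eta$, which proves the claim. For $\sigma^2=cn^{-3/4}/C_1$, the set $\mathcal I_\sigma$ is therefore empty. Lemma~\ref{lem:bump} finishes the proof.\qed

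\section{Proofs of Theorems~\ref{thm:rev} and~\ref{thm:general}}\label{app:upper}
Assumptions~\ref{ass:field} and~\ref{ass:noise} are in force.

\subsection{Martingale Bounds and the Central Limit Theorem}
Let $\Phi(x,\cdot)=\sum_{j\ge0}P^j(F(x,\cdot)-\bar F(x))$, so that $\Phi-P\Phi=F-\bar F$. At $x^*$ the series converges in $L_{3p}(\pi)$ \cite[Lemma~1]{ZX}. The difference $F(x,\cdot)-F(x',\cdot)$ is bounded by $L\norm{x-x'}$. Uniform ergodicity therefore makes $\Phi$ and $P\Phi$ Lipschitz in $x$, uniformly in $\xi$. Put
\[
D_k(x)=P\Phi(x,\xi_{k-1})-\Phi(x,\xi_k).
\]
The variables $D_k(x^*)$ are stationary martingale differences with covariance $\Gamma$.

We use two known results. First, let $q\ge2$, let $X$ be $\mathcal H$-measurable, and let $\E[Y\mid\mathcal H]=0$. For any Hilbert norm,
\begin{equation}\label{eq:pinelis}
\norm{X+Y}_{L_q}^2\le\norm X_{L_q}^2+(q-1)\norm Y_{L_q}^2;
\end{equation}
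see \cite[Proposition~2.1]{Pi} and \cite[Appendix~B]{KS}. Second, let $Y_k=M_kD_k(x^*)$ for deterministic matrices $M_k$, and suppose $\operatorname{Cov}(\sum_kY_k)=I$. With $a_k=\norm{Y_k}_{L_{3p}}$, \cite[Theorem~1]{ZX} bounds the Wasserstein-$p$ distance from $\sum_kY_k$ to $\mathcal N(0,I)$ by
\begin{equation}\label{eq:clt}
C\Bigl(\sum_ka_k^4\Bigr)^{1/2}\Bigl(1+\Bigl(\sum_ka_k^2\Bigr)^{1/4}\Bigr),
\end{equation}
where $C$ depends on $p$, $d$ and the ergodicity constants.

\subsection{A Bound for General Schemes}
Put $T_k=\sum_{i=1}^k\gamma_i$ and $\gamma_0=\gamma_1$. Call the step sizes \emph{$K$-regular} if they are positive and nonincreasing, and
\[
\gamma_1\ge1/K,\qquad\sum_{k=1}^n\gamma_k^2\le K,\qquad\gamma_k\le K\gamma_je^{\mu(T_j-T_k)/2}\quad(1\le k\le j\le n).
\]
\begin{proposition}\label{prop:transfer}
Suppose the step sizes are $K$-regular and $\varepsilon\le1/2$. Put $\Lambda=\sum_k|w_k|\gamma_k$ and $\omega=\max_k|w_k|$. Then, with $C$ depending also on $K$,
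\[
\W_p(y_n)\le C\bigl(\varepsilon+\sqrt N(\Lambda+\omega)\bigr).
\]
\end{proposition}
\begin{proof}
\emph{Step sizes.} Put $\kappa_k=\gamma_k^2+\gamma_{k-1}-\gamma_k$. Regularity gives $\sum_k\kappa_k\le C$ and $\gamma_{k-1}\le C\gamma_k$. It also gives
\begin{equation}\label{eq:sums}
e^{-\mu T_j}+\sum_{k=1}^j\kappa_ke^{-\mu(T_j-T_k)}\le C\gamma_j,\qquad\gamma_k\sum_{j=k}^ne^{-\mu(T_j-T_k)}\le C.
\end{equation}
Indeed, $e^{-\mu T_j}\le K^2\gamma_j$ follows by taking $k=1$ in the definition. Next, group the indices $k$ with $T_j-T_k\in[i,i+1)$. In one group, $\sum\gamma_k\le C$ and $\gamma_{k-1}\le C\gamma_je^{\mu i/2}$, and the differences $\gamma_{k-1}-\gamma_k$ telescope. So the group contributes at most $C\gamma_je^{-\mu i/2}$. The last expression in \eqref{eq:sums} is at most $K\sum_{j\ge k}\gamma_je^{-\mu(T_j-T_k)/2}\le C$.

Linearizing Assumption~\ref{ass:field} at $x^*$ gives $\norm{I-\gamma J}_Q^2\le1-2\mu\gamma+C\gamma^2$. Hence
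\begin{equation}\label{eq:prod}
\Bigl\lVert\prod_{i=k+1}^j(I-\gamma_iJ)\Bigr\rVert\le Ce^{-\mu(T_j-T_k)}.
\end{equation}

\emph{Moments.} Put $b_k=P\Phi(x_k,\xi_k)$ and $R_k=b_k-P\Phi(x_{k-1},\xi_k)$. The Poisson equation gives
\begin{equation}\label{eq:poisson}
F(x_{k-1},\xi_k)=\bar F(x_{k-1})-D_k(x_{k-1})+b_{k-1}-b_k+R_k.
\end{equation}
Each of $b_{k-1}$, $D_k(x_{k-1})$ and $R_k/\gamma_k$ has $L_{2p}$ norm at most $C(1+\norm{e_{k-1}}_{L_{2p}})$. The corrected error $\tilde e_k=e_k-\gamma_kb_k$ therefore satisfies
\[
\tilde e_k=\tilde e_{k-1}-\gamma_k\bar F(x^*+\tilde e_{k-1})+\gamma_kD_k(x_{k-1})+R_k',\qquad\norm{R_k'}_{L_{2p}}\le C\kappa_k(1+\norm{e_{k-1}}_{L_{2p}}).
\]
Let $U_k$ be the $L_{2p}$ norm of $\norm{\tilde e_k}_Q$. Since $\gamma_k\le\sqrt{K/k}$, we have $\norm{e_k}_{L_{2p}}\le C(1+U_k)$ beyond a fixed index. Before that index the same bound follows from the linear growth of $F$. Assumption~\ref{ass:field} and \eqref{eq:pinelis} now give
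\[
U_k^2\le(1-2\mu\gamma_k+C\kappa_k)U_{k-1}^2+C\kappa_k.
\]
Iterating and using \eqref{eq:sums} yields $U_k^2\le C\gamma_k$. Consequently $\norm{b_k}_{L_{2p}}\le C$ and $\norm{e_k}_{L_{2p}}^2\le C\gamma_k$.

\emph{Effective weights.} Write $G_k=g_k(J)$. By \eqref{eq:sums} and \eqref{eq:prod},
\[
\max_k\norm{G_k}\le C\omega,\qquad\norm{h_0(J)}+\sum_k\kappa_k\norm{h_k(J)}\le C\Lambda.
\]
Moreover $\gamma_{k-1}h_{k-1}(t)-\gamma_kh_k(t)=\gamma_{k-1}w_{k-1}+(\gamma_{k-1}-\gamma_k-\gamma_{k-1}\gamma_kt)h_k(t)$. It follows that
\[
\sum_{k=1}^n\gamma_k\norm{G_k}+\sum_{k=2}^n\norm{G_k-G_{k-1}}\le C\Lambda.
\]

\emph{Remainders.} Substitute \eqref{eq:poisson} into \eqref{eq:rep}, and keep $J^{-1}\sum_kG_kD_k(x^*)$ as the main term. The other terms are bounded in $L_p$ as follows.
\begin{itemize}
\item The initial condition contributes at most $C\Lambda$.
\item The term $\bar F(x_{k-1})-Je_{k-1}+R_k$ has $L_p$ norm at most $C\gamma_k$, so it contributes at most $C\Lambda$.
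\item By \eqref{eq:pinelis}, the differences $D_k(x_{k-1})-D_k(x^*)$ contribute at most $C(\sum_k\gamma_k\norm{G_k}^2)^{1/2}\le C\sqrt{\omega\Lambda}$.
\item By summation by parts, the terms $b_{k-1}-b_k$ contribute at most $C(\omega+\Lambda)$.
\end{itemize}

\emph{Main term.} After multiplication by $\sqrt N\Gamma^{-1/2}J$, the main term has covariance $V=N\sum_kg_k(A)g_k(A)^\top$, with $\norm{V-I}=\varepsilon$. Apply \eqref{eq:clt} with $M_k=\sqrt NV^{-1/2}g_k(A)\Gamma^{-1/2}$. Here $\sum_ka_k^2\le C\operatorname{tr}V\le C$ and $\max_ka_k\le C\sqrt N\omega$, so the error is at most $C\sqrt N\omega$. Replacing $V^{1/2}z$ by $z$ costs at most $C\varepsilon$.
\end{proof}

If $A$ is symmetric, its eigenvalues lie in $[\mu,L]$, and
\begin{equation}\label{eq:diag}
\varepsilon=\max_{\lambda\in\operatorname{spec}J}\Bigl|N\sum_kg_k(\lambda)^2-1\Bigr|.
\end{equation}
This is the only use of reversibility.

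\subsection{Proof of Theorem~\ref{thm:rev}(a)}
\paragraph{The schedule.}
The series $(1-q)\mathcal C(q)$ has nonnegative coefficients, so $15=r_0\le r_1\le\cdots$. The coefficients of $(1-qS)^{-1}$ dominate those of $(1-q)^{-1}$. Hence $r_j\ge6(j+1)(j+2)$ and $\sum_j1/r_j\le1/6$.

The polynomial $1-qS=1-q-\dots-q^m$ has a simple root $q_0\in(1/2,1)$. By the triangle inequality, all its other roots have larger modulus. So $q_0$ is the unique pole of $\mathcal C$ of least modulus, and it is a double pole. Partial fractions give $r_j\asymp(j+1)q_0^{-j}$. In particular,
\begin{equation}\label{eq:r}
r_{j+i}\le C2^ir_j,\qquad\sum_{i\le j}r_i\le Cr_j,\qquad r_{j_*}\asymp n,\qquad j_*=O(\log n).
\end{equation}
The number of updates is at most $(m+\frac13+\frac1{12})\ell+j_*+1\le(m+1)\ell\le n$ for large $n$. Call it $n'$. We apply Proposition~\ref{prop:transfer} to this run of length $n'$.

The step size in stage $j$ lies in $[cr_j\gamma,r_j\gamma]$, and the step sizes of one stage sum to $M/2$. In forward time the step sizes start at $M/2$ and do not increase. By \eqref{eq:r}, their squares have sum at most $C\gamma r_{j_*}\le C$. The first bound in \eqref{eq:r} and $e^{\mu M/4}>2$ give the last regularity condition. So the schedule is $K$-regular with $K$ independent of $n$.

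Let $u_k=1$ in block I, $u_k=-1$ in block II, and $u_k=0$ elsewhere. The weights of \eqref{eq:blocks} are $w_{k-1}=\gamma_ku_k/(M(m-1))$ and $w_{n'}=0$. Thus $\Lambda+\omega=O(1/n)$. It remains to show that $\varepsilon=O(n^{-1/2})$.

\paragraph{An exact identity.}
Fix an eigenvalue $\lambda$ and put $f_k=M(m-1)\lambda h_k(\lambda)$. Then
\begin{equation}\label{eq:euler}
f_{n'}=0,\qquad f_{k-1}=f_k+\lambda\gamma_k(u_k-f_k),\qquad g_k(\lambda)=\frac{\gamma_kf_k}{M(m-1)}.
\end{equation}
Assign to update $k$ the interval $[T_{n'}-T_k,T_{n'}-T_{k-1})$ of backward time $s$. Then \eqref{eq:euler} is the Euler scheme for $f'=\lambda(u-f)$, $f(0)=0$, where $u$ and an accompanying function $r$ are defined by
\[
(u(s),r(s))=\begin{cases}(1,1),&0\le s<mM,\\(-1,3),&mM\le s<(m+1)M,\\(0,r_j),&jM/2\le s-(m+1)M<(j+1)M/2,\quad j\ge0.\end{cases}
\]
We claim that, for every $\lambda\ge\mu$,
\begin{equation}\label{eq:exact}
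\int_0^\infty r(s)f(s)^2\,ds=(m+3)M.
\end{equation}
Put $q=e^{-\lambda M}\le e^{-3}<q_0$. The values of $f$ at the ends of the two blocks are
\[
X=f(mM)=1-q^m=(1-q)S,\qquad Y=f((m+1)M)=-(1-q)(1-qS).
\]
On the blocks, $f^2-1=-(f+u)f'/\lambda$. Hence the contributions of blocks I and II to the integral are
\[
mM-\frac{2X+X^2}{2\lambda}\qquad\text{and}\qquad3M-\frac{3(Y^2-X^2)-6(Y-X)}{2\lambda}.
\]
Beyond the blocks, $f$ decays exponentially from $Y$, and stage $j$ contributes $r_jY^2q^j(1-q)/(2\lambda)$. Adding these,
\[
2\lambda\Bigl(\int_0^\infty rf^2-(m+3)M\Bigr)=(1-q)Y^2\mathcal C(q)-3Y^2+6Y-X(8-2X).
\]
After multiplication by $(1-q)Y^2$, the three terms of \eqref{eq:gf} become $3Y^2$, $-6Y$ and $X(8-2X)$. This proves \eqref{eq:exact}.

\paragraph{Discretization.}
Let $\hat\gamma(s)=\gamma_k$ and $\hat f(s)=f_k$ on the interval of update $k$, and set both to zero for $s\ge T_{n'}$. Then $\sum_k\gamma_k^2f_k^2=\int\hat\gamma\hat f^2$. We compare this with $\gamma\int rf^2$ on three ranges.

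On the two blocks, $\hat\gamma=\gamma r$ and $\hat f=f+O(1/n)$, because the step sizes are $O(1/n)$ and the jumps of $u$ lie on the grid.

On a stage with $r_j\le\sqrt n$, we have $\hat\gamma=\gamma r_j(1+O(n^{-1/2}))$. By \eqref{eq:r}, the squared step sizes in stages $0,\dots,j$ sum to $O(n^{-1/2})$, and each step size there is $O(n^{-1/2})$. Hence $\hat f(s)=(Y+O(n^{-1/2}))e^{-\lambda(s-(m+1)M)}$. The total error on these stages is at most $C\gamma n^{-1/2}\sum_jr_je^{-3j}$.

On a stage with $r_j>\sqrt n$, \eqref{eq:prod} shows that both integrals are at most $C\gamma r_je^{-3j}\le C\gamma n^{-1/2}r_j^2e^{-3j}$. Both series converge because $r_j\le C2^j$.

Combining these estimates with \eqref{eq:exact},
\[
\sum_kg_k(\lambda)^2=\frac{\gamma\bigl((m+3)M+O(n^{-1/2})\bigr)}{M^2(m-1)^2}=\frac{1+O(n^{-1/2})}{\theta n}.
\]
Equation \eqref{eq:diag} and Proposition~\ref{prop:transfer} finish the proof.\qed

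\subsection{Proof of Theorem~\ref{thm:rev}(b)}
The step sizes are $K$-regular because $\mu\gamma_1\ge2$. The weights of \eqref{eq:twice} are $w_0=0$ and
\[
nw_j=2-\sum_{i=j}^n\frac1i=2+\log(j/n)+O(1/j),\qquad1\le j\le n.
\]
Thus $\omega=O(n^{-1}\log n)$ and $\Lambda=O(n^{-1}\log^2n)$. Fix an eigenvalue $\lambda$ and put $\alpha=\lambda\gamma_1\in[2,L\gamma_1]$. Uniformly in $j\ge k\ge1$, we have $\prod_{i=k+1}^j(1-\alpha/i)=(k/j)^\alpha(1+O(1/k))$. Since $\sum_{j\ge k}(k/j)^\alpha\le2k$,
\[
ng_k(\lambda)=\frac\alpha k\sum_{j=k}^n\Bigl(\frac kj\Bigr)^\alpha\Bigl(2+\log\frac jn\Bigr)+O\Bigl(\frac{\log n}k\Bigr).
\]
As a function of $j\in[k,n]$, the summand has supremum and total variation $O(\log n)$. Replacing the sum by an integral gives $ng_k(\lambda)=f(k/n)+O(k^{-1}\log n)$, where
\[
f(s)=\alpha s^{\alpha-1}\int_s^1\frac{2+\log t}{t^\alpha}\,dt=\frac\alpha{\alpha-1}\log s+\frac{\alpha(2\alpha-1)}{(\alpha-1)^2}(1-s^{\alpha-1}).
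\]
The integrals over $(0,1)$ of $\log^2s$, $(1-s^{\alpha-1})\log s$ and $(1-s^{\alpha-1})^2$ are $2$, $\alpha^{-2}-1$ and $2(\alpha-1)^2/(\alpha(2\alpha-1))$. Therefore
\[
\int_0^1f^2=\frac{2\alpha^2-2(2\alpha-1)(\alpha+1)+2\alpha(2\alpha-1)}{(\alpha-1)^2}=2
\]
for every $\alpha$. We also have $|f'(s)|\le C/s$ and $\int_0^{1/n}f^2=O(n^{-1}\log^2n)$. So the step function $s\mapsto ng_{\lceil ns\rceil}(\lambda)$ is within $O(n^{-1/2}\log n)$ of $f$ in $L_2(0,1)$. It follows that $(n/2)\sum_kg_k(\lambda)^2=1+O(n^{-1/2}\log n)$. Apply \eqref{eq:diag} and Proposition~\ref{prop:transfer}.\qed

\subsection{Proof of Theorem~\ref{thm:general}}
For $k\le j\le\nu n$ we have $\gamma_k/\gamma_j=(j/k)^{5/6}$ and $T_j-T_k\ge6(j/k)^{1/6}-7$. After time $\nu n$ the step size is the constant $\gamma=(\nu n)^{-5/6}$. Hence the schedule is $K$-regular, with $\Lambda=\gamma$ and $\omega=O(1/n)$.

Extend $w_k$ by zero to $k\in\mathbb Z$. Since $\phi$ is Lipschitz,
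\[
\theta n\sum_kw_k^2=1+O(1/n),\qquad\sum_k(w_{k+1}-w_k)^2=O(n^{-3}).
\]
Put $H_i=\gamma A(I-\gamma A)^i$ and $\tilde g_k=\sum_{i\ge0}w_{k+i}H_i$. For large $n$, $\norm{H_i}\le C\gamma e^{-\mu\gamma i/2}$ and $\sum_iH_i=I$. We have $\tilde g_k=g_k(A)$ for $\nu n\le k\le n$, and $\tilde g_k=0$ for $k>n$. The weights vanish before time $2\nu n$. So the indices $k<\nu n$ contribute $O(e^{-cn^{1/6}})$ to both $\sum_k\norm{g_k(A)}^2$ and $\sum_k\norm{\tilde g_k}^2$. Finally,
\[
\sum_{k\in\mathbb Z}\tilde g_k\tilde g_k^\top=\sum_{i,j\ge0}H_iH_j^\top\Bigl(\sum_kw_k^2-\frac12\sum_k(w_{k+i}-w_{k+j})^2\Bigr)=\Bigl(\sum_kw_k^2\Bigr)I+O(\gamma^{-2}n^{-3}),
\]
because $\sum_k(w_{k+i}-w_{k+j})^2\le C(i-j)^2n^{-3}$. Thus $\varepsilon=O((n\gamma)^{-2})=O(n^{-1/3})$ and $\sqrt N(\Lambda+\omega)=O(n^{-1/3})$. Apply Proposition~\ref{prop:transfer}.\qed

\end{document}
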